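\documentclass{amsart}

\usepackage[english]{babel}
\usepackage{amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\diff}{\,\mathrm{d}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title[The Uniform Law at High Load]{A Short Proof of the Uniform Law at High Load\\ for a Model of Replication with Two Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a model of distributed storage due to Sun, Simon, Monnet, Robert and Sens, nodes fail at rate one, and each copy held by a failed node moves at once to the less loaded of two random nodes. Their main theorem states that the load of a node in the mean-field equilibrium, divided by the average load $\beta$, becomes uniform on $[0,2]$ as $\beta$ goes to infinity.

We prove this theorem in a few lines. The equilibrium has mean $\beta$ and no atom larger than $1/(2\beta)$. These two facts alone couple the scaled load to a uniform variable with a mean error of at most $2/\beta$. A separate elementary argument treats the fully connected network with $N\geq4$ nodes at equilibrium, without any mean-field limit, and gives a mean square error $O(1/\beta+1/N)$.
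\end{abstract}

\maketitle

\section{Introduction}

A distributed storage system protects its files by keeping several copies of each. When a node crashes, its copies are rebuilt elsewhere and an empty node takes its place. The rule that picks the new locations determines how unequal the loads become, and hence how much disk space a node needs.

Sun, Simon, Monnet, Robert and Sens~\cite{SSMRS} analyze two such rules, Random and Power of Choice, when failures are Poisson and copies are rebuilt instantly. Write $\overline{X}^R_\beta$ and $\overline{X}^P_\beta$ for the load of a node in the corresponding mean-field equilibria, with $\beta$ copies per node on average. Theorems~2 and~3 of~\cite{SSMRS} state that, for every $x\geq0$,
\begin{equation}\label{Limits}
\lim_{\beta\to+\infty}\P\left(\frac{\overline{X}^R_\beta}{\beta}\geq x\right)=e^{-x},
\qquad
\lim_{\beta\to+\infty}\P\left(\frac{\overline{X}^P_\beta}{\beta}\geq x\right)=\left(1-\frac x2\right)^+.
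\end{equation}
The first limit is immediate because $\overline{X}^R_\beta$ is geometric. The second is the main theorem of that paper. It is proved there by bounding the second moment, extracting a weakly convergent subsequence, passing to the limit in an identity for the tail by uniform integrability, and solving the resulting differential equation. This note makes two contributions.

\medskip\noindent
\emph{A short proof} of the main theorem, with none of these four steps, is given in Theorem~\ref{ThMain}. Factoring a difference of squares in the balance equation shows that every atom of $\overline{X}^P_\beta$ is at most $1/(2\beta)$. So $\overline{X}^P_\beta+1$ can be placed above a uniform variable on $[0,2\beta]$. Their difference is nonnegative and has mean $1$, which ends the proof. The argument also gives the exact order $1/\beta$ of the $L^1$ error.

\medskip\noindent
\emph{A bound for finite networks} is given in Theorem~\ref{ThFinite}. Relations~\eqref{Limits} concern the mean-field model. For Power of Choice, the link with a network of $N$ nodes is made in~\cite{SSMRS} by two convergence results at fixed $\beta$, Propositions~4 and~6, which are stated there without proof. We neither use nor reprove them. Instead we show directly that the scaled equilibrium load of a random node is close to uniform whenever $N$ and $\beta$ are both large. The proof of Theorem~\ref{ThMain} does not depend on this part.

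\medskip
The benefit of two choices is classical for balls and bins, see Azar et al.~\cite{ABKU}, and for queues, see Vvedenskaya et al.~\cite{VDK}. Apart from~\cite{SSMRS}, the closest work is Sun and Robert~\cite{SR}, which establishes mean-field limits on more general graphs and extends the high load theorem to $d$ choices. The introduction of~\cite{SR} raises the question of explicit error bounds. Theorem~\ref{ThFinite} supplies one for two choices on the complete graph.

The balance equation~\eqref{Balance} and the computation of the mean from it are taken from~\cite{SSMRS}, and from~\cite{SR} for general $d$; both are derived again below. Quantile coupling is a standard tool, as is the remark that ordered variables with close means are close in $L^1$. What we add is the bound on the atoms, which makes them applicable. For finite networks we set the stationary drift of test functions to zero, a method familiar from Kingman~\cite{Kingman}; see Ying~\cite{Ying} for error bounds of this kind for queues with two choices. The last step there is the computation behind the bound of Gumbel~\cite{Gumbel} and of Hartley and David~\cite{HD} on the expected maximum of a sample, for which the uniform law is extremal when the sample has size two.

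Section~\ref{SecDef} defines the network and its policies. Section~\ref{SecMath} proves Relations~\eqref{Limits}, and Section~\ref{SecFinite} deals with finite networks. The Appendix adapts the short proof to $d$ choices.

\section{Placement Policies}\label{SecDef}

There are $N$ nodes and $F$ copies. The nodes fail at the instants of independent Poisson processes with rate $1$. At a failure, all the copies of the failed node move to the other $N-1$ nodes, and the failed node restarts empty. Given the loads just before the failure, the destinations of these copies are independent and follow one of two rules.

\subsection*{Random Policy}
The destination is uniform among the other nodes.

\subsection*{Power of Choice Policy}
A pair of distinct nodes is drawn uniformly among the other nodes. The copy goes to the one whose load was smaller just before the failure. A fair coin breaks ties.

\section{Mathematical Models}\label{SecMath}

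The mean-field models of~\cite{SSMRS} describe one node when $N$ is large and $F/N$ is close to $\beta>0$. Its load $(X(t))$ takes values in $\N=\{0,1,\ldots\}$. It returns to $0$ at rate $1$, and jumps from $k$ to $k+1$ at rate
\[
\beta\,\frac{\P(X(t)\geq k)^d-\P(X(t)\geq k+1)^d}{\P(X(t)=k)},
\]
with $0/0=0$. Here $d$ is the number of nodes drawn for each copy: $d=1$ for Random and $d=2$ for Power of Choice.

\subsection*{The Invariant Distribution}
A probability $\pi$ on $\N$ is invariant if it solves the balance equations for the rates computed from $\pi$ itself. Equivalently, for each $k$, the probability flows into and out of $\{0,\ldots,k\}$ are equal. The inward flow comes from failures and the outward flow from the jump $k\to k+1$. With $\xi_k=\pi([k,+\infty))$, invariance therefore reads
\begin{equation}\label{Balance}
\xi_0=1,\qquad \xi_{k+1}=\beta\left(\xi_k^d-\xi_{k+1}^d\right),\quad k\geq0.
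\end{equation}

\begin{proposition}\label{PropInv}
For $\beta>0$ and an integer $d\geq1$, there is exactly one invariant distribution. Its tails $\xi_k$ are positive and its mean is $\beta$.
\end{proposition}
\begin{proof}
The function $s\mapsto s+\beta s^d$ is continuous and strictly increasing on $[0,+\infty)$. If $\xi_k>0$, it takes the value $\beta\xi_k^d$ at a single point $\xi_{k+1}$, and $0<\xi_{k+1}<\xi_k$. So~\eqref{Balance} defines a unique positive decreasing sequence. This sequence converges, and~\eqref{Balance} shows that its limit is $0$. It is thus the tail of a probability distribution, whose mean $\sum_{k\geq0}\xi_{k+1}$ telescopes to $\beta$.
\end{proof}

This distribution is the law of $\overline{X}^R_\beta$ when $d=1$, and the law $\pi^P_\beta$ of $\overline{X}^P_\beta$ when $d=2$. Solving the quadratic equation~\eqref{Balance} gives the formula for $\pi^P_\beta$ found in~\cite[Proposition~5]{SSMRS}.

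\subsection{The Random Allocation}
For $d=1$, Equation~\eqref{Balance} gives $\xi_k=(1+1/\beta)^{-k}$. Taking $k=\lceil\beta x\rceil$ yields the first limit in~\eqref{Limits}, as in~\cite{SSMRS}.

\subsection{The Power of Choice Algorithm}
We now take $d=2$.

\begin{theorem}[Equilibrium at High Load]\label{ThMain}
Let $U$ be uniform on $[0,2]$. For every $\beta>0$ there is a function $\overline{X}^P_\beta$ of $U$, with law $\pi^P_\beta$, such that
\[
\E\left|\frac{\overline{X}^P_\beta}{\beta}-U\right|\leq\frac2\beta.
\]
In particular, $\overline{X}^P_\beta/\beta$ converges in distribution to $U$ as $\beta\to+\infty$.
\end{theorem}
\begin{proof}
Factoring the difference of squares in~\eqref{Balance} gives
\[
2\beta\,\pi^P_\beta(k)=2\beta(\xi_k-\xi_{k+1})=\frac{2\xi_{k+1}}{\xi_k+\xi_{k+1}}\leq1.
\]
Cut $[0,2\beta)$, from left to right, into intervals $I_0,I_1,\ldots$, where $I_k$ has length $2\beta\,\pi^P_\beta(k)$. The index $X$ of the interval containing $\beta U$ has law $\pi^P_\beta$. No interval is longer than $1$, so $\beta U\leq X+1$. Since $X$ and $\beta U$ both have mean $\beta$,
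\[
\E\,|X+1-\beta U|=\E\,(X+1-\beta U)=1.
\]
Hence $\E\,|X-\beta U|\leq2$.
\end{proof}

The law of $U$ has no atoms, so the second limit in~\eqref{Limits} holds for every $x\geq0$. The order $1/\beta$ cannot be improved by any coupling: $X$ is an integer, and the mean distance from $\beta U$ to the nearest integer tends to $1/4$.

\section{Finite Networks}\label{SecFinite}

We return to the network of Section~\ref{SecDef} under the Power of Choice policy, with $N\geq4$, $F\geq1$ and $\beta=F/N$. The loads form a Markov process on the finite set of vectors $\ell\in\N^N$ with sum $F$. Let $Q=(Q_1,\ldots,Q_N)$ follow any invariant distribution of this process.

\subsection*{Equations of Equilibrium}
When node $m$ fails in state $\ell$, write $\ell'$ for the new state and $\E_{\ell,m}$ for the expectation over the destinations of the $\ell_m$ copies. Invariance means that, for every function $f$,
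\begin{equation}\label{Stationary}
\E\left(\sum_{m=1}^N\E_{Q,m}f(\ell')\right)=N\,\E f(Q).
\end{equation}
We apply this identity to the two functions
\[
M(\ell)=\sum_{i<j}\min(\ell_i,\ell_j)\qquad\text{and}\qquad S(\ell)=\sum_i\ell_i^2.
\]

\begin{proposition}\label{PropMoments}
With $\displaystyle\varepsilon=\frac1{N-3}\left(\frac{N-1}{\beta}+\frac{16}3\right)$,
\[
2\,\E M(Q)\leq\left(\frac{2N}3-1\right)F
\qquad\text{and}\qquad
\frac{\E S(Q)}{N\beta^2}\leq\frac43+\varepsilon.
\]
\end{proposition}
\begin{proof}
Fix $\ell$ and $m$, and put $n=N-1$. Number the surviving nodes so that their loads before the failure are $y_1\leq\cdots\leq y_n$, and let $Z_j$ be the number of copies sent to the $j$th. The pairs that avoid $m$ contribute $M_m=\sum_{j<k}y_j$ to $M(\ell)$. Note that $M_m\leq M(\ell)$ and $\sum_mM_m=(N-2)M(\ell)$.

Node $m$ is empty after the failure, so
\[
M(\ell')=\sum_{j<k}\min(y_j+Z_j,\,y_k+Z_k)\leq M_m+\sum_{j=1}^n(n-j)Z_j.
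\]
The index $j$ of the destination of a copy is at least the smaller of the two indices drawn. The latter has mean $\binom{n+1}3/\binom n2=N/3$. Therefore
\[
\E_{\ell,m}M(\ell')\leq M_m+\left(\frac{2N}3-1\right)\ell_m.
\]
Summing over $m$ and using~\eqref{Stationary} gives the first bound.

For the second, expand
\[
S(\ell')=S(\ell)-\ell_m^2+2\sum_jy_jZ_j+\sum_jZ_j^2.
\]
The load $y_j$ of the destination of a copy is the minimum over a uniform pair of survivors, so it has mean $M_m/\binom n2$. The sum $\sum_jZ_j^2$ counts ordered pairs of moved copies, equal or not, with the same destination. A given survivor is drawn with probability $2/n$, so two distinct copies have the same destination with probability at most $2/n$. Hence
\[
\E_{\ell,m}S(\ell')\leq S(\ell)-\ell_m^2+\frac{4\ell_mM(\ell)}{n(n-1)}+\ell_m+\frac{2\ell_m^2}n.
\]
Sum over $m$, use~\eqref{Stationary} and multiply by $n$ to get
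\[
(N-3)\,\E S(Q)\leq(N-1)F+\frac{4F}{N-2}\,\E M(Q).
\]
Now insert the first bound and divide by $N\beta^2=F^2/N$:
\[
(N-3)\frac{\E S(Q)}{N\beta^2}\leq\frac{N-1}\beta+\frac{2N(2N-3)}{3(N-2)}\leq\frac{N-1}\beta+\frac43(N+1),
\]
where the last inequality holds because $N\geq4$. This is the second bound.
\end{proof}

Sort the loads as $Q_{(1)}\leq\cdots\leq Q_{(N)}$. Take $U$ uniform on $[0,2]$ and independent of $Q$, and set
\[
X^N=Q_{(\lceil NU/2\rceil)}.
\]
This is the load of a uniformly chosen node. It has the law of $Q_1$ when $Q$ is exchangeable.

\begin{theorem}[Equilibrium of a Finite Network]\label{ThFinite}
For $N\geq4$, $F\geq1$, $\beta=F/N$ and any invariant distribution of the Power of Choice network of Section~\ref{SecDef},
\[
\E\left[\left(\frac{X^N}\beta-U\right)^2\right]\leq\frac1{N-3}\left(\frac{N-1}\beta+\frac{16}3\right).
\]
In particular, $X^N/\beta$ converges in distribution to $U$ when $N$ and $\beta$ both go to infinity, at arbitrary relative speeds.
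\end{theorem}
\begin{proof}
Given $\lceil NU/2\rceil=i$, the mean of $2-U$ is $(2(N-i)+1)/N$. Since $M(Q)=\sum_i(N-i)Q_{(i)}$, Proposition~\ref{PropMoments} gives
\[
\E\left[X^N(2-U)\right]=\frac{2\,\E M(Q)+F}{N^2}\leq\frac{2\beta}3.
\]
As $\E X^N=\beta$, this says that $\E[X^NU]\geq4\beta/3$. Moreover $\E[(X^N)^2]=\E S(Q)/N$ and $\E[U^2]=4/3$. Expanding the square,
\[
\E\left[\left(\frac{X^N}\beta-U\right)^2\right]\leq\left(\frac43+\varepsilon\right)-\frac83+\frac43=\varepsilon.\qedhere
\]
\end{proof}

\section{Conclusion}

For the Power of Choice policy, the uniform law has an elementary explanation in both settings.
\begin{itemize}
\item[---] In the mean-field equilibrium, no value of the load has probability above $1/(2\beta)$. Under this constraint, a mean as small as $\beta$ forces the load to be nearly uniform on $[0,2\beta]$ when $\beta$ is large.
\item[---] In a finite, fully connected network, two test functions bound the mean square error by $O(1/\beta+1/N)$. This bound concerns a typical node; we make no claim about the maximum load.
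\end{itemize}

\appendix

\section{Convergence Results for $d$ Choices}

The high load limit for $d$ choices is due to Sun and Robert~\cite{SR}. The proof of Theorem~\ref{ThMain} recovers it, with the same error bound for every $d$.

\begin{proposition}
Let $d\geq2$ be an integer, $\beta>0$, and $V$ uniform on $(0,1)$. There is a function $X$ of $V$, whose law is the mean-field invariant distribution of Proposition~\ref{PropInv}, such that
\[
\E\left|\frac X\beta-Y\right|\leq\frac2\beta,\qquad\text{where } Y=\frac d{d-1}\left(1-V^{d-1}\right).
\]
\end{proposition}
\begin{proof}
Define $X$ by $\xi_{X+1}<V\leq\xi_X$; it has the required law. By~\eqref{Balance}, for every $k\geq0$,
\[
d\int_{\xi_{k+1}}^{\xi_k}s^{d-2}\diff s\leq\frac d{\xi_{k+1}}\int_{\xi_{k+1}}^{\xi_k}s^{d-1}\diff s=\frac1\beta.
\]
Summing over $0\leq k\leq X$ gives $Y=d\int_V^1s^{d-2}\diff s\leq(X+1)/\beta$. Since $\E X=\beta$ and $\E Y=1$, the nonnegative variable $X+1-\beta Y$ has mean $1$. Hence $\E\,|X-\beta Y|\leq2$.
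\end{proof}

\end{document}
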